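# C-stationarity of feasible accumulation points of augmented Lagrangian methods for problems with complementarity constraints under facial regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the safeguarded augmented Lagrangian method applied directly to a mathematical program with complementarity constraints (MPCC). All constraints are penalized, and subproblems are solved to approximate first-order stationarity. Izmailov, Solodov and Uskov proved that feasible accumulation points are C-stationary under the MPCC-linear independence constraint qualification. We reach this conclusion under a much weaker condition, called facial regularity. For continuously differentiable data, it follows from the MPCC-constant positive linear dependence condition. If the constraint gradients are Hölder continuous with exponent greater than 1/2, it amounts to Lipschitzian error bounds for finitely many faces of the relaxed problem. Neither a Łojasiewicz inequality nor boundedness of multipliers is assumed. Under facial regularity, the multipliers grow at most like the cube root of the penalty parameter, and slower growth gives M-stationarity. An example shows that the error bounds do not suffice at exponent 1/2. For analytic constraints of the form $h(u)=0$, $0\le G(u)\perp v\ge0$, at a point where all pairs are biactive, facial regularity is also necessary for C-stationarity to be guaranteed for every objective function.

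**Key words.** Augmented Lagrangian, complementarity constraints, C-stationarity, error bound, constraint qualification.

**AMS subject classifications.** 90C30, 90C33, 65K05.

## 1. Introduction

We are concerned with the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& h(x)=0,\ \ g(x)\le0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ \pi(x)\le0.\end{array}\tag{1.1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, $g:\mathbb R^n\to\mathbb R^m$ and $G,H:\mathbb R^n\to\mathbb R^s$ are continuously differentiable. The mapping $\pi$ is defined by a partition $I_1,\dots,I_q$ of $\{1,\dots,s\}$:

$$\pi_b(x)=\sum_{i\in I_b}G_i(x)H_i(x),\qquad b=1,\dots,q.$$

Thus $q=1$ gives the constraint $\langle G(x),H(x)\rangle\le0$, and $q=s$ gives its componentwise form. We ask what stationarity can be guaranteed when (1.1) is passed, as an ordinary nonlinear program, to the safeguarded augmented Lagrangian method of [1].

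The basic answer is due to Izmailov, Solodov and Uskov [14, Theorem 3.2]. A feasible accumulation point satisfying the MPCC-linear independence constraint qualification (MPCC-LICQ) is C-stationary. It is strongly stationary if the multipliers of the last constraint stay bounded. Their Example 3.3 shows that MPCC-LICQ cannot be replaced in the first assertion by the Mangasarian–Fromovitz constraint qualification (MFCQ) for the relaxed problem.

Two later works are closest to ours. Andreani, Secchin and Silva [9] treat bounded multipliers under a relaxed constant positive linear dependence condition. For unbounded multipliers they obtain M-stationarity, but with a second-order method and again under MPCC-LICQ. Andreani, Haeser, Secchin and Silva [6] obtain C-stationarity under a cone continuity property called AC-regularity. For the present method, their result also needs the generalized Łojasiewicz inequality of [8] for the infeasibility measure.

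Other guarantees are available for modified methods, which keep the complementarity constraints in the subproblems [2, 11, 12, 15] or use a specially smoothed penalty [20]. For ordinary nonlinear programs with Lipschitz continuous constraint gradients, an error bound is the weakest constraint qualification ensuring bounded multipliers [4]; see also [16]. That approach does not settle our question, because the multipliers for (1.1) can be unbounded even under MPCC-LICQ [14, Example 3.1].

Section 2 states the method and introduces facial regularity. This condition follows from the MPCC-constant positive linear dependence condition (MPCC-CPLD), and hence from MPCC-LICQ, MPCC-MFCQ and the MPCC-constant rank condition. If the constraint gradients are Hölder continuous with exponent greater than 1/2, it consists of error bounds only.

Section 3 contains the main result, Theorem 3.2: facially regular feasible accumulation points are C-stationary. The theorem also bounds the multipliers and the infeasibility, and gives tests for M-stationarity and strong stationarity. It contains [14, Theorem 3.2] and goes beyond [6] in two ways. It needs no Łojasiewicz assumption under any of the constraint qualifications just listed. It also covers problems, including polynomial ones, that are not AC-regular. In general, neither our hypotheses nor those of [6] imply the others.

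Section 4 shows that facial regularity is the weakest possible assumption for a class of analytic problems in which $H$ is a separate block of variables and all pairs are biactive. It also gives counterexamples to several natural relaxations of the assumption.

All norms are Euclidean. For a vector $w$, we write $w_I$ for the subvector indexed by $I$ and $\operatorname{supp}w$ for the set of indices of nonzero components. The relation $a(x)=o(b(x))$ as $x\to\bar x$ means that, for each $\epsilon>0$, we have $|a(x)|\le\epsilon b(x)$ on some neighborhood of $\bar x$.

## 2. The method and facial regularity

Put $\psi=(h,-g,G,H)$, with components $\psi_j$. The indices of $h$ are called *equality indices*, and all others *inequality indices*. The indices of $G$ and $H$ are called *paired*. If $\psi_j$ is $G_i$ or $H_i$, then $j^*$ is the index of the other function of the pair, and $b(j)$ is the number of the block containing $i$.

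Let $\Pi$ replace the inequality components of a vector by their positive parts. The augmented Lagrangian of (1.1) is

$$L_c(x,\mu,\rho)=f(x)+\frac1{2c}\Big(\|\Pi(\mu-c\psi(x))\|^2+\|\max\{0,\rho+c\pi(x)\}\|^2\Big).$$

The method below is [14, Algorithm 2.1], with inexact solution of subproblems allowed.

**Algorithm 2.1.** Fix $R\ge0$, $c_0>0$, $\theta\in[0,1)$, $\gamma>1$ and nonnegative tolerances $\varepsilon_k\to0$. For $k=0,1,\dots$, do the following.

1. Take $\bar\mu^k=\Pi(\bar\mu^k)$ and $\bar\rho^k\ge0$ with $\|(\bar\mu^k,\bar\rho^k)\|\le R$. Find a point $x^k$ at which the gradient of $L_{c_k}(\cdot,\bar\mu^k,\bar\rho^k)$ has norm at most $\varepsilon_k$.
2. Put
$$\mu^k=\Pi(\bar\mu^k-c_k\psi(x^k)),\qquad \rho^k=\max\{0,\bar\rho^k+c_k\pi(x^k)\}.\tag{2.1}$$
Let $\sigma_k$ be the largest of the numbers $|\psi_j(x^k)|$ for equality indices, $|\min\{\mu^k_j,\psi_j(x^k)\}|$ for inequality indices, and $|\min\{\rho^k_b,-\pi_b(x^k)\}|$ for $b=1,\dots,q$.
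3. Take $c_{k+1}\ge c_k$. If $k\ge1$ and $\sigma_k>\theta\sigma_{k-1}$, require $c_{k+1}\ge\gamma c_k$.

Define $\lambda_j^k=\mu_j^k-\rho^k_{b(j)}\psi_{j^*}(x^k)$ for paired $j$, and $\lambda^k_j=\mu_j^k$ otherwise. The requirement in step 1 then reads

$$\Big\|f'(x^k)-\sum_j\lambda_j^k\psi_j'(x^k)\Big\|\le\varepsilon_k.\tag{2.2}$$

Define the infeasibility measure $\Phi$ by $L_c(x,0,0)=f(x)+c\Phi(x)$. Any sequences satisfying

$$c_{k+1}\ge\gamma c_k,\qquad f'(x^k)+c_k\Phi'(x^k)\to0\tag{2.3}$$

form a run of the algorithm with $\bar\mu^k=0$, $\bar\rho^k=0$ and suitable tolerances.

Fix a feasible point $\bar x$ and let $N=\{j\mid\psi_j(\bar x)=0\}$. We split $N$ into three sets:

- $E$ contains the equality indices and the paired $j\in N$ with $j^*\notin N$;
- $P$ contains the paired $j\in N$ with $j^*\in N$ (the biactive indices);
- $A$ contains the indices of the active components of $-g$.

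The point $\bar x$ is *weakly stationary* if

$$f'(\bar x)=\sum_{j\in N}\bar\lambda_j\psi_j'(\bar x)\tag{2.4}$$

for some $\bar\lambda\in\mathbb R^N$ with $\bar\lambda_A\ge0$. It is *C-stationary* if $\bar\lambda$ can be chosen with

$$\bar\lambda_A\ge0,\qquad\bar\lambda_j\bar\lambda_{j^*}\ge0\quad\forall j\in P.\tag{2.5}$$

It is *M-stationary* if, in addition, no $j\in P$ has both $\bar\lambda_j<0$ and $\bar\lambda_{j^*}<0$. It is *strongly stationary* if (2.4) holds with $\bar\lambda_{A\cup P}\ge0$. A Karush–Kuhn–Tucker (KKT) point of (1.1) with multipliers $(\mu,\rho)$ is strongly stationary: take $\bar\lambda_j=\mu_j-\rho_{b(j)}\psi_{j^*}(\bar x)$ for paired $j$, and $\bar\lambda_j=\mu_j$ otherwise.

For comparison, AC-regularity [6] concerns the vectors $\sum_{j\in N}\lambda_j\psi'_j(x)$ whose coefficients obey (2.5). It requires every limit of such vectors, as $x\to\bar x$, to be a vector of the same kind at $\bar x$.

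For $E\subset T\subset N$, define a *face* and its residual by

$$F_T=\{x\mid\psi_T(x)=0,\ \psi_{N\setminus T}(x)\ge0\},\qquad \delta_T(x)=\|\psi_T(x)\|+\|\min\{0,\psi_{N\setminus T}(x)\}\|.$$

Near $\bar x$, the set $F_E$ is the feasible set of the usual relaxed problem. Only some of its faces will matter. Let

$$W=\Big\{\eta\in\mathbb R^N\ \Big|\ \sum_{j\in N}\eta_j\psi_j'(\bar x)=0\Big\}.$$

An element $\eta\in W$ obeying the sign conditions (2.5) is called a *singular C-multiplier*. We allow $\eta=0$. For such $\eta$, put

$$Q(\eta)=\{\xi\mid\psi'_{E\cup\operatorname{supp}\eta}(\bar x)\xi=0,\ \psi_N'(\bar x)\xi\ge0\},$$

$$T(\eta)=\{j\in N\mid\langle\psi_j'(\bar x),\xi\rangle=0\ \ \forall\xi\in Q(\eta)\}.$$

Note that $E\cup\operatorname{supp}\eta\subset T(\eta)$. Let $\mathcal T$ be the finite family of all the sets $T(\eta)$.

For $T\in\mathcal T$, choose $B\subset T$ such that the gradients $\psi_i'(\bar x)$, $i\in B$, form a basis of the span of $\psi_j'(\bar x)$, $j\in T$. For $x$ near $\bar x$ and $j\in T$, write the orthogonal projection of $\psi_j'(x)$ onto the span of $\psi_i'(x)$, $i\in B$, as $\sum_{i\in B}a_{ij}(x)\psi_i'(x)$. The coefficients $a_{ij}$ are continuous. Set

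$$\Delta_T(x)=\max_{j\in T}\Big\|\psi_j'(x)-\sum_{i\in B}a_{ij}(x)\psi_i'(x)\Big\|,\qquad\Delta_\emptyset=0.$$

**Definition 2.1.** The feasible point $\bar x$ is *facially regular* if, for each $T\in\mathcal T$ and some choice of $B$, the following hold as $x\to\bar x$:

$$\operatorname{dist}(x,F_T)=O(\delta_T(x)),\tag{2.6}$$

$$\Delta_T(x)=o\big(\delta_T(x)^{1/2}\big).\tag{2.7}$$

The idea of singling out the constraints that vanish on a linearized cone comes from the constant rank of the subspace component condition [5]; see [3] for its interpretation through faces.

**Lemma 2.2.** *Let $\eta$ be a singular C-multiplier and let $T=T(\eta)$.*

*(a) There is $\xi$ with $\psi_T'(\bar x)\xi=0$ and $\psi'_{N\setminus T}(\bar x)\xi>0$. Hence MFCQ holds at $\bar x$ for the system*

$$\psi_B(x)=0,\qquad\psi_{N\setminus T}(x)\ge0.\tag{2.8}$$

*(b) There is $\nu\in W$, supported in $T$, such that for $j\in T\setminus E$ we have $\nu_j<0$ if $\eta_j<0$, and $\nu_j>0$ otherwise.*

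*(c) If (2.6) holds, then, as $x\to\bar x$,*

$$\langle w,\psi_N(x)\rangle=o(\delta_T(x))\quad\text{for each }w\in W\text{ supported in }T,\tag{2.9}$$

$$\delta_T(x)=O\Big(\delta_E(x)+\sum_{j:\ \eta_j>0}|\psi_j(x)|\Big).\tag{2.10}$$

*Proof.* For each $j\in N\setminus T$, some element of $Q(\eta)$ has positive inner product with $\psi_j'(\bar x)$. The sum of these elements proves (a).

Put $S=E\cup\operatorname{supp}\eta$. For $j\in T\setminus S$, the linear form $-\psi_j'(\bar x)$ is nonnegative on $Q(\eta)$. Farkas' lemma therefore gives $w^j\in W$ with $w^j_{N\setminus S}\ge0$ and $w^j_j>0$. Multiplying the equality $\sum_iw_i^j\psi_i'(\bar x)=0$ by the vector $\xi$ from (a) shows that $w^j$ is supported in $T$. Then $\nu=\alpha\eta+\sum_{j\in T\setminus S}w^j$ satisfies (b) for large $\alpha$.

Assume (2.6), and let $y$ be a projection of $x$ onto $F_T$. Continuous differentiability gives

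$$\psi_T(x)=\psi_T(x)-\psi_T(y)=\psi_T'(\bar x)(x-y)+o(\delta_T(x)).$$

This implies (2.9).

Denote by $r(x)$ the expression inside $O(\cdot)$ in (2.10). Then $\psi_j(x)\ge-r(x)$ for all $j\in N$. Apply (2.9) with $w=\eta$. The terms with $j\in E$ or $\eta_j>0$ are $O(r(x))$, and all other nonzero coefficients are negative. Together with the lower bounds on $\psi_j(x)$, this gives

$$|\psi_j(x)|\le O(r(x))+o(\delta_T(x)),\qquad j\in S.$$

Now apply (2.9) with $w=\nu$. Its coefficients on $T\setminus S$ are positive, so the same estimate follows for $j\in T\setminus S$. Thus $\delta_T(x)\le O(r(x))+o(\delta_T(x))$, which proves (2.10). ∎

MPCC-CPLD [13] is the constant positive linear dependence condition for the tightened system $\psi_{E\cup P}=0$, $\psi_A\ge0$. It says that, for each nonzero $w\in W$ with $w_A\ge0$, the gradients $\psi'_j(x)$, $j\in\operatorname{supp}w$, are linearly dependent for all $x$ near $\bar x$. It holds under MPCC-LICQ, MPCC-MFCQ or the MPCC-constant rank condition, and when $h,g,G,H$ are affine.

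**Proposition 2.3.** *The point $\bar x$ is facially regular if each $T\in\mathcal T$ has one of the following properties:*

*(i) the rank of $\psi_T'(x)$ is constant near $\bar x$;*

*(ii) the error bound (2.6) holds, and $\|\psi_T'(x)-\psi_T'(y)\|=o(\|x-y\|^{1/2})$ as $x,y\to\bar x$.*

*Property (i) holds for all $T\in\mathcal T$ under MPCC-CPLD, and also when zero is the only singular C-multiplier.*

The assertion about MPCC-CPLD adapts a fact from [5]. The argument for (ii) is related to [10], where an error bound for a system of equations is shown to force constant rank on its solution set.

*Proof.* Near $\bar x$, the set $M=\{x\mid\psi_B(x)=0\}$ is a $C^1$ manifold.

Under (i), $\Delta_T=0$ near $\bar x$, so (2.7) holds. The gradients $\psi_j'$, $j\in T$, are normal to $M$, and hence $\psi_T=0$ on $M$ near $\bar x$. Thus $F_T$ is locally the solution set of (2.8). MFCQ implies a local Lipschitzian error bound [17], so (2.6) follows from Lemma 2.2(a).

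Under (ii), let $M_+=\{x\in M\mid\psi_{N\setminus T}(x)>0\}$. By (2.9),

$$\psi_j(x)=\sum_{i\in B}a_{ij}(\bar x)\psi_i(x)+o(\delta_T(x)),\qquad j\in T.\tag{2.11}$$

On $M_+$, this says that $\|\psi_T(x)\|=o(\|\psi_T(x)\|)$. Hence $\psi_T=0$ on $M_+$ near $\bar x$. Since $M_+$ is open in $M$, we also have $\Delta_T=0$ there. MFCQ for (2.8) persists near $\bar x$, so each nearby point of $F_T$ is a limit of points of $M_+$. Therefore $\Delta_T=0$ on $F_T$ near $\bar x$. If $y$ is a projection of $x$ onto $F_T$, we obtain

$$\Delta_T(x)\le\max_{j\in T}\Big\|\psi_j'(x)-\sum_{i\in B}a_{ij}(y)\psi_i'(x)\Big\|=o(\|x-y\|^{1/2})=o(\delta_T(x)^{1/2}).$$

Next assume MPCC-CPLD. Let $W_T$ be the subspace of elements of $W$ supported in $T$. The cone $\{w\in W_T\mid w_A\ge0\}$ spans $W_T$, because $\nu_{A\cap T}>0$ in Lemma 2.2(b). Every vector of a subspace is a sum of vectors of minimal nonempty support in that subspace, whose nonzero components have the same signs as those of the given vector [18]. So $W_T$ has a basis $w^1,\dots,w^d$ of vectors of minimal support with $w^i_A\ge0$.

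For $x$ near $\bar x$, MPCC-CPLD gives unit vectors $w^i(x)$, supported in $\operatorname{supp}w^i$, with $\sum_jw^i_j(x)\psi_j'(x)=0$. By minimality, their only possible accumulation points as $x\to\bar x$ are $\pm w^i/\|w^i\|$. They are thus linearly independent for $x$ near $\bar x$, and

$$\operatorname{rank}\psi_T'(x)\le|T|-d=\operatorname{rank}\psi_T'(\bar x).$$

The reverse inequality holds by continuity.

Finally, suppose that zero is the only singular C-multiplier. The vector $\nu$ associated with $\eta=0$ is a singular C-multiplier, so it vanishes and $\mathcal T=\{E\}$. Every element of $W$ supported in $E$ is also a singular C-multiplier. Hence $\psi'_E(\bar x)$ has full row rank, and (i) holds. ∎

In particular, for twice continuously differentiable constraints, facial regularity is equivalent to the error bounds (2.6). These can hold when ranks vary.

**Example 2.1.** Let $G(x)=(x_1,\ x_1(1+x_2))$, $H(x)=(x_3,x_4)$ and $\bar x=0$, with no $h$ or $g$. Then $W=\{(\alpha,-\alpha,0,0)\mid\alpha\in\mathbb R\}$. The family $\mathcal T$ consists of the empty set, which satisfies (i), and the set $T$ of the two indices of $G$. The latter satisfies (ii), since $F_T=\{x\mid x_1=0,\ x_3\ge0,\ x_4\ge0\}$. So $\bar x$ is facially regular.

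However, at $x=(x_1,0,0,0)$ with $x_1\ne0$, we have $(G_2'(x)-G_1'(x))/x_1=(0,1,0,0)$. This vector is outside the span of the constraint gradients at $\bar x$. Thus both MPCC-CPLD and AC-regularity fail.

## 3. Global convergence under facial regularity

In this section, $\{x^k\mid k\in K\}$ is a subsequence of a run of Algorithm 2.1 converging to a feasible point $\bar x$. All asymptotic relations refer to this subsequence. We write $\psi_j^k=\psi_j(x^k)$ and

$$t_k=\frac{1+\|\mu^k\|+\|\rho^k\|}{c_k}.$$

Then $\|\rho^k\|\le c_kt_k$ and $\lambda^k=O(c_kt_k)$. The first estimates need no constraint qualification.

**Lemma 3.1.** *Suppose that $c_k\to\infty$. Then $t_k\to0$, and for large $k\in K$:*

$$\psi_j^k\ge-t_k\ \text{ for inequality indices }j,\qquad\pi_b(x^k)\le t_k\ \text{ for all }b,\tag{3.1}$$

$$|\psi_j^k|\le(R+1)t_k\ \text{ if }\mu_j^k\ne0\text{ or }j\text{ is an equality index},\tag{3.2}$$

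$$\psi_j^k\psi_{j^*}^k=O(t_k)\ \text{ for paired }j,\qquad\delta_E(x^k)=O(t_k),\tag{3.3}$$

$$\Big\|f'(x^k)-\sum_{j\in N}\lambda_j^k\psi_j'(x^k)\Big\|\le\varepsilon_k+O(c_kt_k^2),\tag{3.4}$$

$$\langle\rho^k,\pi(x^k)\rangle-\langle\mu^k,\psi(x^k)\rangle\ge\tfrac13c_kt_k^2-(R+1)t_k.\tag{3.5}$$

*Moreover, $\mu_j^k=0$ for $j\notin N$ and large $k\in K$.*

*Proof.* Dividing (2.1) by $c_k$ and using the feasibility of $\bar x$ gives $t_k\to0$. The bounds (3.1) follow from $\mu_j^k\ge-c_k\psi_j^k$ and $\rho_b^k\ge c_k\pi_b(x^k)$. In both cases of (3.2), we have $\psi_j^k=(\bar\mu_j^k-\mu_j^k)/c_k$. This proves (3.2), and hence the last assertion.

By (3.1), each product $\psi_j^k\psi_{j^*}^k$ is at least $-O(t_k)$, while the sum of the products in a block is at most $t_k$. So each product is $O(t_k)$. For paired $j\in E$, the factor $\psi^k_{j^*}$ has a positive limit, and therefore $\psi_j^k=O(t_k)$. This proves (3.3).

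For $j\notin N$ and large $k$, either $\lambda_j^k=0$, or $j^*\in E$ and $\lambda_j^k=-\rho^k_{b(j)}\psi^k_{j^*}=O(c_kt_k^2)$. Thus (2.2) gives (3.4).

By (2.1), the left-hand side of (3.5) equals

$$\frac{\|\mu^k\|^2+\|\rho^k\|^2-\langle\mu^k,\bar\mu^k\rangle-\langle\rho^k,\bar\rho^k\rangle}{c_k}.$$

It remains to use $(c_kt_k)^2\le3(1+\|\mu^k\|^2+\|\rho^k\|^2)$ and $1/c_k\le t_k$. ∎

The proof in [14] uses linear independence to show that $\lambda^k$ converges along a subsequence. Without linear independence, $\lambda^k$ can be unbounded. We instead locate a face that carries all its large components and compress them onto a basis. A singular multiplier then restores their signs in the limit.

**Theorem 3.2.** *Let the data of (1.1) be continuously differentiable. Let a subsequence $\{x^k\mid k\in K\}$ generated by Algorithm 2.1 converge to a feasible, facially regular point $\bar x$. Then:*

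*(a) The point $\bar x$ is C-stationary.*

*(b) For $k\in K$, we have $\|(\mu^k,\rho^k)\|=O(c_k^{1/3})$ and $\Phi(x^k)^{1/2}=O(c_k^{-2/3})$.*

*(c) If $\liminf_{k\in K}\|\rho^k\|/c_k^{1/3}=0$, then $\bar x$ is M-stationary.*

*(d) If $\liminf_{k\in K}\|\rho^k\|\,\|x^k-\bar x\|=0$, then $\bar x$ is strongly stationary. This applies, in particular, if $\{\rho^k\mid k\in K\}$ has a bounded subsequence.*

*Proof.* If $\{c_k\}$ is bounded, then $\sigma_k\le\theta\sigma_{k-1}$ for all large $k$, so $\sigma_k\to0$. The multipliers (2.1) are bounded on $K$, and a passage to the limit shows that $\bar x$ is a KKT point. All the assertions follow.

Assume from now on that $c_k\to\infty$. We may pass to subsequences freely. For (b), it suffices that every subsequence have a further subsequence on which the bounds hold. For (c) and (d), we start from a subsequence realizing the lower limit.

*Step 1: choice of a face.* By (2.7) and the finiteness of $\mathcal T$, there are numbers $\beta_k\to0$ such that, for large $k$,

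$$\beta_k\ge t_k^{1/2},\qquad\Delta_T(x^k)\le\beta_k\delta_T(x^k)^{1/2}\quad\forall T\in\mathcal T.$$

Put

$$e_k=1+\beta_kc_kt_k^{3/2},$$

so that $e_k\ge1+c_kt_k^2$. Pass to a subsequence on which $\psi_j^k/t_k$ and $\lambda_j^k/e_k$ have limits in $[-\infty,+\infty]$ for all $j\in N$. Define

$$Z=\{j\in N\mid\psi_j^k=O(t_k)\},\qquad U=\{j\in N\setminus E\mid\lambda_j^k/e_k\to-\infty\}.$$

These sets do not change under further passage to subsequences. By (3.3), $E\subset Z$.

If $j\in N\setminus Z$, then (3.1) and (3.2) give $\psi_j^k>0$ and $\mu_j^k=0$ for large $k$. The definition of $\lambda^k$ and (3.1) now yield

$$\lambda_j^k\le c_kt_k^2\qquad\text{if }j\in N\setminus Z.\tag{3.6}$$

Since $\mu^k_{A\cup P}\ge0$, we also have

$$\lambda_j^k\ge-O(c_kt_k^2)\qquad\text{if }j\in A,\text{ or if }j\in P\text{ and }j^*\in Z.\tag{3.7}$$

Thus $U\subset P$, and $j^*\notin Z$ for every $j\in U$. Consider the cone

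$$\Sigma=\{\eta\in W\mid\eta_j\ge0\ \ \forall j\in N\setminus(E\cup U),\quad\eta_j\le0\ \ \forall j\in N\setminus Z\}.$$

Each $\eta\in\Sigma$ is a singular C-multiplier. Indeed, $\eta_A\ge0$. If $j\in P$ and $\eta_j<0$, then $j\in U$, so $j^*\notin Z$ and $\eta_{j^*}\le0$.

Choose $\eta\in\Sigma$ for which $T=T(\eta)$ has the largest cardinality. Let $B$ be its basis, and let $\nu$ be given by Lemma 2.2(b). The positive components of $\eta$ have indices in $Z$. Hence (2.10) and (3.3) imply

$$\delta_T(x^k)=O(t_k),\qquad T\subset Z.\tag{3.8}$$

*Step 2: compression of the multipliers.* Define $\tilde\lambda^k\in\mathbb R^N$ by

$$\tilde\lambda_i^k=\sum_{j\in T}a_{ij}(x^k)\lambda_j^k\quad(i\in B),\qquad\tilde\lambda^k_{T\setminus B}=0,\qquad\tilde\lambda^k_{N\setminus T}=\lambda^k_{N\setminus T}.$$

We have $\lambda^k=O(c_kt_k)$ and, by (3.8), $\Delta_T(x^k)=O(\beta_kt_k^{1/2})$. So (3.4) gives

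$$\Big\|f'(x^k)-\sum_{j\in N}\tilde\lambda_j^k\psi_j'(x^k)\Big\|\le\varepsilon_k+O(\beta_kc_kt_k^{3/2}).\tag{3.9}$$

We claim that

$$\tilde\lambda^k=O(e_k).\tag{3.10}$$

Otherwise, along a subsequence, $\|\tilde\lambda^k\|/e_k\to\infty$ and $\tilde\lambda^k/\|\tilde\lambda^k\|\to\zeta\ne0$. By (3.9), $\zeta\in W$. Since $\zeta_{T\setminus B}=0$ and the gradients indexed by $B$ are linearly independent, we have $\zeta_{N\setminus T}\ne0$.

Let $j\in N\setminus T$. If $\zeta_j<0$, then $\lambda_j^k/e_k\to-\infty$, so $j\in U$. If $\zeta_j>0$, then $\lambda_j^k/e_k\to+\infty$, so $j\in Z$ by (3.6).

For large $\alpha$, the vector $\eta^+=\zeta+\alpha\nu\in W$ agrees with $\zeta$ outside $T$ and has the strict signs of $\nu$ on $T\setminus E$. Its negative components on $T\setminus E$ therefore have indices in $U$. Since $T\subset Z$, it follows that $\eta^+\in\Sigma$. But $T(\eta^+)$ contains $E\cup\operatorname{supp}\eta^+$, which strictly contains $T$. This contradicts the choice of $\eta$ and proves (3.10).

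*Step 3: growth of the multipliers.* We estimate $V_k=-\sum_{j\in N}\lambda_j^k\psi_j^k$ in two ways. Each pair has one index in $E$ or two indices in $P$, and $\mu_j^k=0$ for $j\notin N$. Hence

$$V_k=\langle\rho^k,\pi(x^k)\rangle-\langle\mu^k,\psi(x^k)\rangle+\frac12\sum_{j\in P}\rho^k_{b(j)}\psi_j^k\psi_{j^*}^k.$$

For $j\in P$, both $\psi_j^k$ and $\psi_{j^*}^k$ tend to zero and are at least $-t_k$. Their product is thus at least $-o(t_k)$. By (3.5),

$$V_k\ge\tfrac13c_kt_k^2-O(t_k)-o(c_kt_k^2).\tag{3.11}$$

On the other hand, (2.9), (3.8) and the continuity of $a_{ij}$ give

$$\psi_j^k=\sum_{i\in B}a_{ij}(x^k)\psi_i^k+o(t_k),\qquad j\in T.$$

Consequently,

$$V_k=-\sum_{j\in N}\tilde\lambda_j^k\psi_j^k+o(c_kt_k^2).$$

We bound each term $-\tilde\lambda_j^k\psi_j^k$. Recall that $\tilde\lambda_j^k=\lambda_j^k$ and $\mu_j^k=0$ for $j\in N\setminus Z$ and large $k$.

- If $j\in Z$, the term is $O(e_kt_k)$ by (3.10).
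- If $j\in A\setminus Z$, the term is zero.
- If $j\in P\setminus Z$ and $j^*\in Z$, the term equals $\rho^k_{b(j)}\psi_j^k\psi_{j^*}^k$. This is $o(c_kt_k^2)$, because $\psi_j^k\to0$.
- If $j,j^*\in P\setminus Z$, the terms for $j$ and $j^*$ coincide. By (3.10), they are $O(e_k\min\{\psi_j^k,\psi_{j^*}^k\})$. Both numbers under the minimum are positive, and their product is $O(t_k)$. So these terms are $O(e_kt_k^{1/2})$.

Thus $V_k\le O(e_kt_k^{1/2})+o(c_kt_k^2)$. Comparison with (3.11) gives

$$c_kt_k^{3/2}=O(e_k)=O(1+\beta_kc_kt_k^{3/2}).$$

Since $\beta_k\to0$, the sequence $\{c_kt_k^{3/2}\}$ is bounded. In other words,

$$t_k=O(c_k^{-2/3}).\tag{3.12}$$

Together with (3.1), (3.2) and the definition of $t_k$, this proves (b).

*Step 4: stationarity.* By (3.12), we have $e_k\to1$ and $c_kt_k^2\to0$, and the right-hand side of (3.9) tends to zero. By (3.10), we may assume that $\tilde\lambda^k\to\tilde\lambda$. Put $\bar\lambda=\tilde\lambda+\alpha\nu$, with $\alpha$ so large that $\bar\lambda$ has the signs of $\nu$ on $T\setminus E$. Since $\nu\in W$, the vector $\bar\lambda$ satisfies (2.4). Outside $T$, we have $\bar\lambda_j=\lim\lambda_j^k$.

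If $j\in N\setminus Z$, then $j\notin T$, and (3.6) gives

$$\bar\lambda_j\le0\qquad\forall j\in N\setminus Z.\tag{3.13}$$

Now let $j\in N\setminus E$ and $\bar\lambda_j<0$. If $j\in T$, then $\nu_j<0$, so $j\in U$ and $\lambda_j^k\to-\infty$. If $j\notin T$, then $\lambda_j^k\to\bar\lambda_j<0$. In either case, (3.7) and $\mu_j^k\ge0$ imply

$$j\in P,\qquad j^*\notin Z,\qquad\liminf\rho^k_{b(j)}\psi_{j^*}^k>0.\tag{3.14}$$

In particular, $\bar\lambda_{j^*}\le0$ by (3.13). Hence (2.5) holds, and (a) is proved.

Suppose that $\bar\lambda_j<0$ and $\bar\lambda_{j^*}<0$ for some $j\in P$. Applying (3.14) to both indices shows that $(\rho^k_{b(j)})^2\psi_j^k\psi_{j^*}^k$ is bounded away from zero. By (3.3) and (3.12), this quantity is $O(\|\rho^k\|^2c_k^{-2/3})$. That is impossible if $\|\rho^k\|/c_k^{1/3}\to0$, which proves (c).

Finally, $\psi_{j^*}^k=O(\|x^k-\bar x\|)$ for $j\in P$. So (3.14) is impossible if $\|\rho^k\|\,\|x^k-\bar x\|\to0$. This proves (d). ∎

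The exponents in (b) are attained in [14, Example 3.1], where MPCC-LICQ holds and the limit is not M-stationary.

**Remark 3.1.** Facial regularity implies a Łojasiewicz inequality with an explicit exponent:

$$\Phi(x)^{3/4}=O(\|\Phi'(x)\|)\quad\text{as }x\to\bar x.$$

Otherwise there are points $x^k\to\bar x$ with $\Phi(x^k)>0$ and $\|\Phi'(x^k)\|\le k^{-2}\Phi(x^k)^{3/4}$. Put $c_k=k\Phi(x^k)^{-3/4}$. A subsequence satisfies (2.3) with $f=0$, while $c_k\Phi(x^k)^{3/4}\to\infty$. This contradicts Theorem 3.2(b).

When $\rho^k$ stays bounded, a single error bound is enough. The next statement weakens the MFCQ assumption of [14, Remark 3.1], in the spirit of the result of [4] for nonlinear programs.

**Proposition 3.3.** *Let $\{x^k\mid k\in K\}$ converge to a feasible point $\bar x$, and let $\{\rho^k\mid k\in K\}$ be bounded. If $\operatorname{dist}(x,F_E)=O(\delta_E(x))$ as $x\to\bar x$, then $\{\mu^k\mid k\in K\}$ is bounded and $\bar x$ is strongly stationary.*

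*Proof.* As before, we may assume that $c_k\to\infty$. Let $y^k$ be a projection of $x^k$ onto $F_E$. By Lemma 3.1, $\|y^k-x^k\|=O(t_k)$ and $\langle\mu^k,\psi(y^k)\rangle\ge0$ for large $k$. Boundedness of $\rho^k$ gives $\langle\rho^k,\pi(x^k)\rangle=O(t_k)$ and, by (2.2), boundedness of $\psi'(x^k)^{\mathrm T}\mu^k$. Now (3.5) yields

$$\tfrac13c_kt_k^2-O(t_k)\le\langle\mu^k,\psi(y^k)-\psi(x^k)\rangle=\langle\psi'(x^k)^{\mathrm T}\mu^k,y^k-x^k\rangle+o(c_kt_k^2)\le O(t_k)+o(c_kt_k^2).$$

Hence $c_kt_k$ is bounded, and so is $\mu^k$. A passage to the limit shows that $\bar x$ is a KKT point. ∎

## 4. Sharpness of the assumptions

We first exhibit a class of problems on which Theorem 3.2(a) has a converse. The class includes Example 2.1. The passage from penalty sequences to normal and tangent cones follows the argument used in [7] to derive Abadie's condition from cone continuity.

**Theorem 4.1.** *In (1.1), let $x=(u,v)\in\mathbb R^p\times\mathbb R^s$ and $H(x)=v$. Suppose that there is no constraint $g$, and that $h$ and $G$ depend only on $u$, are real analytic near $\bar u$, and vanish at $\bar u$. For $\bar x=(\bar u,0)$, the following are equivalent:*

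*(i) The point $\bar x$ is facially regular.*

*(ii) For every continuously differentiable $f$, if some run of Algorithm 2.1 (with any tolerances $\varepsilon_k\to0$) accumulates at $\bar x$, then $\bar x$ is C-stationary.*

*Proof.* Theorem 3.2 shows that (i) implies (ii). For the converse, we use two facts about a closed set $C$ and a point $y\in C$.

- Each regular normal to $C$ at $y$ is the gradient at $y$ of a $C^1$ function whose unique maximizer over $C$ is $y$ [19, Theorem 6.11].
- The polar of the limiting normal cone to $C$ at $y$ is contained in the tangent cone to $C$ at $y$ [19, Theorems 6.26 and 6.28].

Assume (ii) and fix $T=T(\eta)\in\mathcal T$. Elements of $W$ vanish on the indices of $H$. Hence $T$ consists of the indices of $h$ and of $G_J$, for some $J\subset\{1,\dots,s\}$. Moreover, $F_T=F\times\mathbb R^s_+$ and $Q(\eta)=Q\times\mathbb R^s_+$, where

$$F=\{u\mid h(u)=0,\ G_J(u)=0,\ G(u)\ge0\},$$

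$$Q=\{\xi\mid h'(\bar u)\xi=0,\ G_J'(\bar u)\xi=0,\ G'(\bar u)\xi\ge0\}.$$

Let $z$ be a limiting normal to $F$ at $\bar u$. Thus $z=\lim z^k$, where $z^k$ is a regular normal to $F$ at $u^k\in F$ and $u^k\to\bar u$. Define $v^k,\chi\in\mathbb R^s$ by

$$(v_i^k,\chi_i)=(1/k,\,0)\quad(i\in J),\qquad(v_i^k,\chi_i)=(0,\,1)\quad(i\notin J).$$

The point $(u^k,v^k)$ lies in the feasible set $D$ of (1.1). Every nearby $(u,v)\in D$ has $u\in F$ and $\langle\chi,v-v^k\rangle\ge0$. So $(z^k,-\chi)$ is a regular normal to $D$ at $(u^k,v^k)$.

Let $\varphi_k$ be the function supplied by the first fact. As $c\to\infty$, the minimizers of $c\Phi-\varphi_k$ on the closed unit ball around $(u^k,v^k)$ converge to its center. For large $c$, they therefore satisfy $c\Phi'=\varphi_k'$. We can thus choose $c_k\ge\gamma c_{k-1}$ and $x^k\to\bar x$ with $c_k\Phi'(x^k)\to(z,-\chi)$. These sequences satisfy (2.3) for

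$$f(u,v)=-\langle z,u\rangle+\langle\chi,v\rangle.$$

By (ii), $\bar x$ is C-stationary for this $f$. The multiplier of $H$ must be $\chi$, and so

$$-z=h'(\bar u)^{\mathrm T}\lambda_h+G'(\bar u)^{\mathrm T}\lambda_G,\qquad(\lambda_G)_i\ge0\quad\forall i\notin J.$$

It follows that $\langle z,\xi\rangle\le0$ for all $\xi\in Q$. Since $z$ was arbitrary, the second fact shows that $Q$ lies in the tangent cone to $F$ at $\bar u$.

Near $\bar u$, the set $M=\{u\mid\psi_B(u)=0\}$ is an analytic manifold containing $F$. Parametrize it analytically over its tangent space, in the form $u=\bar u+\xi+O(\|\xi\|^2)$. Suppose that some $\psi_j$, $j\in T$, does not vanish identically on $M$ near $\bar u$. The lowest-order homogeneous term of its expansion in $\xi$ is then a nonzero polynomial. This polynomial vanishes on the tangent cone to $F$, and hence on $Q$. That is impossible, since Lemma 2.2(a) shows that $Q$ has nonempty interior in the tangent space of $M$.

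Thus $\psi_T=0$ on $M$ near $\bar u$, and $F_T$ is locally the solution set of (2.8). MFCQ for that system gives (2.6). Proposition 2.3(ii) now gives facial regularity. ∎

In the remaining examples, $q=1$, $\bar x=0$, $\bar\mu^k=0$, $\bar\rho^k=0$ and $c_{k+1}\ge\gamma c_k$. The iterates are exact stationary points of the subproblems. In each case, $f'(0)$ is outside the span of the active constraint gradients, so the limit is not even weakly stationary.

The first example shows that $o$ cannot be replaced by $O$, either in (2.7) or in Proposition 2.3(ii).

**Example 4.1.** Let $\phi(x_1,x_2)=x_1x_2(x_1^2+x_2^2)^{-1/4}$, with $\phi(0,0)=0$. This function is positively homogeneous of degree $3/2$ and smooth away from the origin. Its gradient is therefore Hölder continuous with exponent $1/2$. Take

$$f(x)=-x_2-6x_3-2x_4,\quad h(x)=x_1+\phi(x_1,x_2),\quad G(x)=(x_1,x_3),\quad H(x)=(1,x_4).$$

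Here $\mathcal T=\{E\}$ and $F_E=\{x\mid x_1=0,\ x_3\ge0,\ x_4\ge0\}$, so (2.6) holds. With $G_1$ as the basis function,

$$\Delta_E(x)=|\partial\phi/\partial x_2|\le|x_1|^{1/2}\le\delta_E(x)^{1/2}.$$

Put $\tau=c_k^{-1/3}$ and $x^k=(-\tau^2,0,\tau,3\tau)$. Then $\rho^k=2/\tau$ and $h'(x^k)=(1,-\tau,0,0)$. The components of $\lambda^k$ for $h,G_1,G_2,H_2$ are $1/\tau,-1/\tau,-6,-2$. Thus (2.2) holds with $\varepsilon_k=0$, and $x^k\to0$.

Next, error bounds for the sets usually associated with an MPCC do not suffice, even for polynomial data.

**Example 4.2.** Keep $G$ and $H$ from Example 4.1, omit $h$, and take

$$f(x)=2x_2-15x_3-3x_4,\qquad g(x)=-x_1-x_2^2.$$

The constraint $g(x)\le0$ is redundant, because feasibility forces $x_1=0$. Local Lipschitzian error bounds hold for the relaxed problem, the tightened problem and both branches. One also holds for the feasible set itself, in terms of $\min\{G,H\}$. However, $T(0)$ contains the indices of $G_1$ and $-g$, and (2.6) fails along the $x_2$-axis.

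Put $\tau=c_k^{-1/3}$ and $x^k=(-2\tau^2,\tau,\tau,5\tau)$. Then $\rho^k=3/\tau$. The components of $\lambda^k$ for $-g,G_1,G_2,H_2$ are $1/\tau,-1/\tau,-15,-3$. Again (2.2) holds with $\varepsilon_k=0$.

Nor is it enough to impose (2.6) and (2.7) only for singular multipliers with the signs of M-stationarity.

**Example 4.3.** Let $f(x)=-x_3$, $g(x)=x_3^2-x_1-x_2$, $G(x)=x_1$ and $H(x)=x_2$. The singular C-multipliers are $(\alpha,-\alpha,-\alpha)$, $\alpha\ge0$. Only the zero one has the signs of M-stationarity, and $T(0)=\emptyset$ satisfies (2.6) and (2.7).

Let $\tau>0$ solve $2c_k\tau^3(2\tau+\tau^3)^{1/2}=1$, and put $x^k=(\tau,\tau,(2\tau+\tau^3)^{1/2})$. Then $\lambda^k=c_k\tau^3(1,-1,-1)$. So (2.2) holds with $\varepsilon_k=0$, and $x^k\to0$.

The last example shows that the Łojasiewicz assumption cannot simply be deleted from the result based on AC-regularity.

**Example 4.4.** Let $\phi(u)=e^{-1/u^2}\sin^2(1/u)$, with $\phi(0)=0$, and take

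$$f(x)=-x_2,\qquad G(x)=(\phi(x_1),x_1),\qquad H(x)=(e^{x_2},0).$$

At every $x$, the combinations of the gradients indexed by $N$ with coefficients obeying (2.5) form the line $\mathbb R\times\{0\}$. So the origin is AC-regular.

Choose local maximizers $u_k\downarrow0$ of $\phi$ with $\phi(u_k)>0$, such that the numbers $c_k=\phi(u_k)^{-2}$ satisfy $c_{k+1}\ge\gamma c_k$. Near $x^k=(u_k,0)$, the augmented Lagrangian equals $-x_2+c_k\phi(x_1)^2e^{2x_2}/2$. Its gradient vanishes at $x^k$.

**Remark 4.1.** AC-regularity does not imply facial regularity, even for polynomial data. For instance, take $g(x)=(x_1,x_1^3)$, $G(x)=x_2$ and $H(x)=x_3$. The origin is AC-regular, but (2.6) fails for $T(0)$. For general problems, therefore, Theorem 3.2 and the result of [6] each cover cases that the other does not. On the class of Theorem 4.1, every condition on the constraints that guarantees property (ii) of that theorem implies facial regularity.
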